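# Latent Simulation of Markov Processes at All Horizons via One-Step Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent simulators are trained on pairs of frames and then run for millions of steps, while their information-theoretic error bound grows linearly with the number of steps. We prove that a process which can be compressed for one step can be compressed for all time. If two consecutive frames of a stationary Markov chain are within total variation $\delta$ of a model with $N$ latent states, then a latent Markov chain with $\mathrm{poly}(N/\delta)$ states reproduces the entire infinite trajectory on all but an $O(\delta)$ fraction of its frames. No mixing, reversibility, smoothness or bound on the dimension is assumed. It follows that the autoinformation gap of an encoder controls the error achievable at every horizon. It also follows that $\Theta(I/\varepsilon)$ bits of latent state are sufficient, and in the worst case necessary, to simulate a process of autoinformation $I$ with error $\varepsilon$ at twice the lag time. In contrast, exact one-step latent transitions can have long-time error near $1/2$ for every encoder of a prescribed size.

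## 1 Introduction

Simulations of molecules and other large Markov systems are run to observe events that are far slower than a simulation step. Markov state models (Sarich et al., 2010) and latent simulators (Sidky et al., 2020) reach these events by learning a small model at a lag time $\tau$ and iterating it. This practice assumes that a compact description of one step yields a compact description of arbitrarily many.

Federici et al. (2024) studied this assumption through the *autoinformation* $AI(x_t;\tau):=I(x_t;x_{t+\tau})$. For a representation $z_t$ of $x_t$, they defined the *autoinformation gap* $AIG:=AI(x_t;\tau)-AI(z_t;\tau)$ and bounded the Kullback–Leibler error of $K$ latent steps by $K\cdot AIG$. Their Time-lagged Information Bottleneck (T-IB) trades this gap against the information $I(x_t;z_t)$ held by the representation.

For any positive gap, that bound is uninformative once $K\gg 1/AIG$. The difficulty is real. The few transitions that a model gets wrong may include every transition between metastable states, and they may involve arbitrarily many time scales. It is therefore unclear whether an accurate long-time simulator of bounded size exists at all.

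This paper shows that it does. Our contributions are the following. (i) We prove that the number of latent states needed for an infinite trajectory is polynomially equivalent to the number needed for one step, up to a constant factor in the error. (ii) We deduce horizon-free guarantees from the two quantities in the T-IB objective, and we determine the worst-case latent memory required at a given autoinformation. (iii) We show that no choice of encoder gives such a guarantee if the latent transition is fitted at the lag time.

## 2 Method

We first define an error for infinite trajectories and state the main theorem (Section 2.1). We then build the simulator (Section 2.2) and express its size and accuracy in terms of information (Section 2.3).

### 2.1 Latent Simulation over Unbounded Horizons

Let $(x_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with time measured in units of $\tau$. Write $\pi$ for the law of $x_0$ and $p$ for the law of $(x_0,x_1)$.

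An *$n$-state latent simulator* consists of a stationary Markov chain $(\zeta_t)$ on $n$ states and a decoding distribution for each state. Given the latent path, the outputs $\hat x_t$ are drawn independently from the decoders of the states $\zeta_t$.

Distinct stationary ergodic processes are mutually singular, so the total variation or KL divergence between whole trajectories cannot remain small. We use Ornstein's distance instead:
$$
\bar d(x,\hat x):=\inf\ \mathbb P(x_0\ne\hat x_0),
$$
where the infimum runs over jointly stationary couplings of the two infinite trajectories. It is the smallest expected fraction of frames on which the simulation must differ from the true process.

For any times $t_1,\dots,t_j$, however far apart, a union bound gives
$$
\mathrm{TV}\big((x_{t_1},\dots,x_{t_j}),(\hat x_{t_1},\dots,\hat x_{t_j})\big)\le j\,\bar d(x,\hat x). \tag{1}
$$
The same bound holds for every target $y_t$ that is a noisy function of $x_t$. Thus one number controls equilibrium statistics and transition statistics at all lags.

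A simulation can also be started from an observed $x_0\sim\pi$, using the simulator's posterior of $\zeta_0$ given $\hat x_0$ as the encoder. The joint law of $x_0$ and any $j$ later outputs then has error at most $(j+2)\bar d$.

**Theorem 1.** *From One Step to All Horizons (proof in Appendix B.8).*
*There is an absolute constant $C$ with the following property. Suppose that $p$ is within total variation $\delta\in(0,1)$ of a mixture of $N$ product measures. Then there is an $n$-state latent simulator with*
$$
\underbrace{\bar d(x,\hat x)}_{\text{Error on the infinite trajectory}}\le\ 232\underbrace{\delta}_{\text{Error on one step}},\qquad n\le C\,(N^2/\delta)^{20}. \tag{2}
$$
*Conversely, if an $n$-state simulator has $\bar d\le\varepsilon$, then $p$ is within $2\varepsilon$ of a mixture of $n$ product measures.*

A mixture of $N$ products is a model in which one frame influences the next through an $N$-valued latent variable. Nothing is assumed about the part of the dynamics that this model misses. The error in (2) is independent of $N$, and the size is independent of every relaxation time.

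### 2.2 Regeneration and Timers

We first extract an exact discrete structure from the approximate one. Call a stationary process $(A_t)$ with values in $S\cup\{*\}$ *$m$-regenerative* if, for every $a\in S$, we have $\mathbb P(A_0=a)\ge1/m$ and the past and future are independent given $A_0=a$. In particular $|S|\le m$. We call a run of the symbol $*$ a *pause* and write $\omega:=\mathbb P(A_0=*)$.

**Lemma 2.** *Exact Regeneration (proof in Appendix B.3).*
*Assume the hypothesis of Theorem 1 with $\delta<1/232$, and let $m=\lceil N^2/\delta\rceil$. There are an $m$-regenerative process $A$ with $\omega\le11\delta$ and a process $\tilde x$ such that:*

1. *$(A_t,x_{2t},x_{2t+1},\tilde x_{2t},\tilde x_{2t+1})_t$ is stationary.*
2. *Given $A$, the frames of $\tilde x$ are independent. The law of $\tilde x_{2t}$ depends only on $(A_{t-1},A_t)$, and that of $\tilde x_{2t+1}$ only on $A_t$.*
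3. *$\mathbb P(\tilde x_0\ne x_0)\le2\omega$ and $\mathbb P(\tilde x_1\neq x_1)\le\omega+2\delta$.*

It remains to simulate $A$, which is a Markov chain on $S$ interrupted by pauses with arbitrary length distributions. Deleting the pauses would change the speed of the process, and this can destroy its long-time statistics. Counting them down exactly would need infinitely many states. We therefore ask how accurately a pause has to be reproduced.

Let $\mu_{b,r}$ be the law of the sequence made of $r$ stars followed by a copy of $(A_t)_{t\ge0}$ conditioned on $A_0=b$. For a signed measure $\nu$ of total mass zero, set
$$
\|\nu\|:=\sup_\Phi\int\Phi\,d\nu ,
$$
where $\Phi$ ranges over functions of finitely many coordinates that are 1-Lipschitz for the Hamming distance. This norm counts mismatches over the whole future and is not divided by the horizon. Put $\Lambda:=2m^3$ and $k_0:=64m^6$.

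**Lemma 3.** *Cost of a Delay (proof in Appendix B.4).*
*Every $b\in S$ has an integer $1\le q(b)<2m$ such that*
$$
\|\mu_{b,r}-\mu_{b,r'}\|\le\Lambda\,|r-r'|\qquad\text{whenever } r\equiv r' \pmod{q(b)}.
$$

A delay can thus be absorbed at bounded cost per step, however slowly the process mixes. This is not yet sufficient. Altering all pauses at this price gives error $\Lambda\omega$, which is useless because $m\ge N^2/\delta$. The next lemma replaces $\Lambda$ by an absolute constant when the mean length is preserved.

**Lemma 4.** *Few Relevant Time Scales (proof in Appendices B.5 and B.6).*
*Let $b\in S$, $q=q(b)$ and $k_{\max}\ge k_0$. There is a set $\mathcal K_b$ of $O(m^{10})$ integers with the following property. For every integer $k\in[k_0,k_{\max}]$ there is $\hat k\in\mathcal K_b$ with $\hat k\ge k$ such that, for all $r\ge0$,*
$$
\Big\|\mu_{b,r+kq}-\big(1-\tfrac k{\hat k}\big)\mu_{b,r}-\tfrac k{\hat k}\,\mu_{b,r+\hat kq}\Big\|\le10\,kq. \tag{3}
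$$

The bound on $|\mathcal K_b|$ does not depend on $k_{\max}$. Every long pause can be exchanged for a rarer and longer one from a short list, at a cost comparable to its own length. Each listed length, however large, can be produced accurately enough by a random timer with polynomially many states.

**Lemma 5.** *Finite Realization (proof in Appendix B.7).*
*For every $m$-regenerative process $A$ there are a stationary Markov chain $(V_t)$ with $O(m^{19})$ states and a function $\hat A_t$ of $V_t$ such that $\bar d(A,\hat A)\le13\,\omega$.*

Theorem 1 follows by feeding $\hat A$ to the decoders of Lemma 2.

### 2.3 From One-Step Error to Time-lagged Information

Theorem 1 applies to continuous representations as well, because a latent variable carrying little information can be replaced by a finite random codebook.

**Theorem 6.** *Horizon-Free Guarantee for T-IB (proof in Appendix B.9).*
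*Let $z_t$ be any representation of a chain with finite autoinformation, and let $R:=I(x_t;z_t)<\infty$. For every $\varepsilon\in(0,1)$ there is an $n$-state latent simulator with*
$$
\bar d(x,\hat x)\le165\sqrt{AIG}+\varepsilon,\qquad \log n= O\Big(\frac R\varepsilon+\log\frac2\varepsilon\Big). \tag{4}
$$
*If $z_t$ takes $N$ values, the same error is achieved with $n=O\big((N^2/\varepsilon)^{20}\big)$.*

Both quantities balanced by T-IB therefore have an operational meaning. The gap bounds the error achievable at all horizons, and the retained information bounds the memory needed to achieve it. After doubling the lag, no encoder has to be supplied.

**Theorem 7.** *Autoinformation and Latent Memory (proof in Appendix B.9).*
*Suppose that $I(x_0;x_1)\le I$. For every integer $k\ge2$ and every $\varepsilon\in(0,1)$, the chain $(x_{kt})_t$ has an $n$-state latent simulator with $\bar d\le\varepsilon$ and*
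$$
\log n=O\Big(\frac I\varepsilon+\log\frac2\varepsilon\Big).
$$

## 3 Related Work

Existing long-time guarantees use more than an additive one-step error. Sarich et al. (2010) bound the error of Markov state models for reversible processes through the spectrum and the projection errors of the dominant eigenfunctions. Kontoyiannis and Meyn (2017) approximate diffusion semigroups uniformly in time by finite hidden Markov models under a Donsker–Varadhan drift condition, with a number of states that depends on the process. Fornace and Lindsey (2025) obtain bounds without a spectral gap for reversible chains, in terms of a Nyström error for the inverse generator. Singular value approximation (Ahmadinejad et al., 2023) is stable under powers for non-reversible chains, but requires relative accuracy on slow modes. These results concern transition operators. For trajectories, Marton (1996) bounds $\bar d$ by relative entropy for contracting chains, with a constant that deteriorates as mixing slows. To our knowledge, Theorem 1 is the first bound on the size of a trajectory-accurate simulator in terms of one-step compressibility alone.

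The closest structural result is due to Kendall and Montana (2002). They write the two-step density of any chain with a transition density as a countable sum of products, which yields a countable latent chain. Lemma 2 is a finite, quantitative counterpart, and it uses the splitting construction of Nummelin (1978) and Athreya and Ney (1978). Markov renewal processes were proposed as coarse-grained models by Aristoff et al. (2023). Lemmas 4 and 5 supply the further step to a Markov chain of bounded size. Feng and Meng (2026) study how the memory of a generator depends on the horizon when the source is already a finite hidden Markov model.

Several of our tools are classical: Doeblin's coupling (see Lindvall, 1992), Kac's return-time formula, Lindeberg's replacement argument, phase-type timers (Neuts, 1981), and soft covering (Wyner, 1975; Cuff, 2013). The count of scales in Lemma 4 is in the spirit of fluctuation bounds for ergodic averages (Jones et al., 1996), although the proof is different. The bias of fixed-lag Markov state models is well known (see Aristoff et al., 2026). Proposition 8 below shows that it survives optimization over all encoders of a given size.

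## 4 Analytical Results

We examine three explicit families of chains. They show that the latent transition must be changed, that the memory bound has the right order, and that the doubled lag is needed.

**Two wells and a diffusive barrier.** The Latent Simulation scheme of Federici et al. (2024) encodes $x_0$, iterates the exact one-step transition $p(z_{t+1}|z_t)$, and draws $\hat y_K$ from $p(y_K|z_K)$. These are the distributions to which ideal maximum likelihood training converges.

**Proposition 8.** *Failure of One-Step Transitions (proof in Appendix B.10).*
*For every $N$ and $\eta\in(0,1/2)$ there are a finite irreducible reversible chain, a binary target $y_t$ and a horizon $K$ with the following properties. The representation $z_t=y_t$ has $AIG\le\eta$, and $\mathbb P(y_K\ne y_0)\le\eta$. Yet for every stochastic encoder with at most $N$ values, Latent Simulation gives $\mathbb P(\hat y_K\neq y_0)\ge(1-\eta)/2$.*

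For the same chains, Theorem 6 gives error $O(\sqrt\eta)$ with $\mathrm{poly}(1/\eta)$ states, regardless of $N$.

**Rare frozen states.** A small part of the state space can hold almost all of the autoinformation.

**Proposition 9.** *Optimality of the Memory Bound (proof in Appendix B.11).*
*For $I\ge2$ and $0<\varepsilon\le1/20$ there is a chain with $I(x_0;x_1)\le I$ for which, at every lag, any simulator with $\bar d\le\varepsilon$ has $\log n\ge I/(15\varepsilon)$.*

In this range, the worst-case memory in Theorem 7 is therefore $\Theta(I/\varepsilon)$.

**Quadratic residue walks.** At the original lag, a single bit of autoinformation can be incompressible.

**Proposition 10.** *Necessity of Doubling the Lag (proof in Appendix B.11).*
*For every odd prime $\ell$ there is a chain on $\ell$ states with $I(x_0;x_1)\le\log2$ for which any simulator with $\bar d\le1/20$ has $n\ge\sqrt\ell/4$.*

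## 5 Conclusions

For stationary Markov processes, simulating every horizon takes only polynomially more latent states than simulating one step. A small autoinformation gap and a small retained information certify that a compact, accurate long-time simulator exists. That simulator treats the poorly modeled transitions as excursions, keeps their endpoints exactly, and reproduces their durations with a bounded number of timers.

**Limitations and Future work.** Our results establish existence. The construction uses the exact law of the excursions, and we do not bound the data needed to estimate it. The constants and exponents are far too large for direct use, and we do not know whether a number of states nearly linear in $N$ is enough. The error is averaged over equilibrium frames, so it gives no relative accuracy for events of very small stationary probability. We also leave open the extension to non-Markov processes with bounded information between past and future.

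## A Notation

Logarithms are natural, and all implied constants are absolute. For probability measures, $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. For finite positive measures, $|\mu|$ is the total mass and $\mu\wedge\nu$ is the largest measure below both. We write $*^rY$ for the sequence $Y$ preceded by $r$ stars.

A *test function* is a function of finitely many coordinates that is 1-Lipschitz for the Hamming distance. Fixing a prefix of its argument gives another test function.

## B Proofs

We list the assumptions and standard facts first, and then prove the statements of the main text.

### B.1 General Assumptions

**(A.1)** $(x_t)$ is a stationary Markov chain on a standard Borel space, with transition kernel $P$. It need not be ergodic.

**(A.2)** Representations and targets are time-independent functions of $x_t$ and of external noise that is i.i.d. over time.

### B.2 Properties

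**(P.1) Pinsker's inequality.** $\mathrm{TV}(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}$.

**(P.2) Kac's bound.** If a countable Markov chain has an invariant measure $\nu$ with $|\nu|\le1$ and $\nu(u)>0$, then the mean return time to $u$ is at most $1/\nu(u)$.

**(P.3) Dual form of $\bar d$.** For stationary processes on a finite alphabet, the infimum defining $\bar d$ is attained, and
$$
\bar d(A,\hat A)=\lim_{T\to\infty}\frac1T\sup_\Phi\big(\mathbb E\Phi(A)-\mathbb E\Phi(\hat A)\big),
$$
where $\Phi$ ranges over test functions of the coordinates $0,\dots,T-1$. This is the block characterization of Gray et al. (1975) combined with Kantorovich duality.

**(P.4) Couplings.** Two stationary couplings that share a process can be joined into a stationary triple by making them conditionally independent given the shared process. On standard Borel spaces, maximal couplings can be chosen measurably in a parameter.

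### B.3 Exact Regeneration

**Statement.** *Let $\rho$ be a mixture of $N$ products with $\mathrm{TV}(p,\rho)\le\delta$. Then there is a measure*
$$
\rho'(du,dv)=\sum_{i=1}^N\alpha_i(u)\beta_i(v)\,\pi(du)\pi(dv),\qquad\alpha_i,\beta_i\ge0,
$$
*whose two marginals are at most $\pi$ and which satisfies*
$$
|p\wedge\rho'|\ge1-3\delta,\qquad|(\rho'-p)_+|\le\delta. \tag{5}
$$

*Proof.* Let $\rho_1,\rho_2$ be the marginals of $\rho$. Put $\kappa_j=d(\pi\wedge\rho_j)/d\rho_j$ and $\rho'=\kappa_1(u)\kappa_2(v)\rho$. This is a sum of $N$ products with marginals at most $\pi$. Hence both factors of each nonzero term have densities with respect to $\pi$. Since $\int(1-\kappa_j)\,d\rho_j\le\delta$, we have $\rho'\le\rho$ and $|\rho-\rho'|\le2\delta$. Both inequalities in (5) follow. ∎

*Proof of Lemma 2.*

**Step 1: three frames.** Let $h=d(p\wedge\rho')/d\rho'$ and $\tilde h=d(p\wedge\rho')/dp$, both with values in $[0,1]$. Let $p_3$ be the law of $(x_0,x_1,x_2)$. For $c=(i,j)$ define
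$$
\lambda_c:=\beta_i\alpha_j\,\pi,\qquad\nu_c:=(\alpha_i\pi)\otimes\lambda_c\otimes(\beta_j\pi),\qquad\nu:=\sum_c\nu_c .
$$
Discard the indices with $\nu_c=0$. The marginals of $\rho'$ are at most $\pi$, so both adjacent-pair marginals of $\nu$ are at most $\rho'$. In particular each $\lambda_c$ is finite, and we set $\bar\lambda_c=\lambda_c/|\lambda_c|$.

By (A.1),
$$
h(u,v)h(v,w)\,\nu=\tilde h(u,v)\tilde h(v,w)\,p_3\le p_3. \tag{6}
$$
The middle measure has mass at least $1-6\delta$ by (5). Therefore $|\nu|\ge1-6\delta$.

Define
$$
e_c(u)=\int(1-h(u,v))\,\bar\lambda_c(dv),\qquad e'_c(w)=\int(1-h(v,w))\,\bar\lambda_c(dv),
$$
and $H_c(u,w)=\int h(u,v)h(v,w)\,\bar\lambda_c(dv)$. Since $\int(1-h)\,d\rho'\le\delta$ by (5),
$$
\sum_c\int(e_c+e_c')\,d\nu_c\le2\delta. \tag{7}
$$
We also have
$$
H_c\ \ge\ (1-e_c-e_c')_+\ \ge\ (1-2e_c)_+(1-2e'_c)_+\ \ge\ 1-2e_c-2e'_c. \tag{8}
$$
The middle inequality holds because $4ee'\le e+e'$ for $e,e'\in[0,1/2]$.

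**Step 2: components with independent endpoints.** With $0/0=0$, set
$$
\sigma_c:=\frac{(1-2e_c(u))_+(1-2e'_c(w))_+}{H_c(u,w)}\,h(u,v)h(v,w)\,\nu_c .
$$
By (6)–(8), $\sum_c\sigma_c\le p_3$ and $\sum_c|\sigma_c|\ge1-10\delta$.

Integrating out $v$ cancels $H_c$. The $(u,w)$-marginal of $\sigma_c$ is therefore exactly a product $f_c(u)g_c(w)\,\pi(du)\pi(dw)$. Under $\sigma_c$, the conditional law of $v$ dominates $h(u,v)h(v,w)\bar\lambda_c(dv)$. It is thus within total variation $1-H_c\le e_c+e'_c$ of $\bar\lambda_c$.

**Step 3: labels.** Let $S=\{c:|\sigma_c|\ge1/m\}$. Given $x$, draw the labels independently over $t$. Take $A_t=c\in S$ with probability $(d\sigma_c/dp_3)(x_{2t},x_{2t+1},x_{2t+2})$, and take $A_t=*$ otherwise. Then $\mathbb P(A_0=c)=|\sigma_c|$ and
$$
\omega\le10\delta+N^2/m\le11\delta.
$$

Given $(x_0,A_0,x_2)$, the earlier and later labels are independent, with laws depending only on $x_0$ and $x_2$ respectively. Given $A_0=c$, the frames $x_0$ and $x_2$ are independent. Hence $A$ is $m$-regenerative.

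**Step 4: even frames.** In any finite window, the joint law of the even frames and the labels is $\pi$ times a product of kernels $P_{A_t}(x_{2t},dx_{2t+2})$. Here $P_c(u,dw)=f_c(u)g_c(w)\pi(dw)$ for $c\in S$, and $P_*=P^2-\sum_{c\in S}P_c$.

If $A_{t-1},A_t\in S$, then $x_{2t}$ appears only in the factor $g_{A_{t-1}}(x_{2t})f_{A_t}(x_{2t})\pi(dx_{2t})$. Given the labels in the window, such frames are independent, with laws proportional to these factors. The window is arbitrary, so the same holds given all of $A$.

Set $\tilde x_{2t}=x_{2t}$ at these times, and draw $\tilde x_{2t}$ afresh from $\pi$ at the other even times. The mismatch probability is at most $2\omega$. For label pairs of probability zero, we define the decoder to be $\pi$.

**Step 5: odd frames.** Given the labels and all even frames, the odd frames are independent. If $A_t=c\in S$, couple $x_{2t+1}$ maximally with a draw $\tilde x_{2t+1}\sim\bar\lambda_c$. If $A_t=*$, draw $\tilde x_{2t+1}$ afresh from $\pi$. Do this independently over $t$.

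The new odd frames are conditionally independent, and their laws do not depend on the even frames. This proves item 2. By Step 2, (7) and $\sigma_c\le\nu_c$, the mismatch probability is at most $\omega+2\delta$. Every step commutes with a shift by two frames, which gives item 1. ∎

### B.4 Cost of a Delay

In Appendices B.4–B.7, $A$ is any $m$-regenerative process. We assume that $S$ is nonempty, since otherwise the lemmas are trivial.

Write $\theta_a=\mathbb P(A_0=a)$. Let $F(a;b,r)$ be the probability, given $A_0=a$, that exactly $r\ge0$ stars follow and the next symbol is $b\in S$. By Poincaré recurrence in both time directions, $F(a;\cdot)$ is a probability distribution and
$$
\sum_{a,r}\theta_aF(a;b,r)=\theta_b,\qquad\sum_{a,b,r}\theta_aF(a;b,r)\,r\le\omega. \tag{9}
$$
The last sum is the probability that time $0$ lies in a finite pause.

Define the *countdown chain* on $S\times\{0,1,\dots\}$ as follows. From $(b,r)$ with $r\ge1$ it moves to $(b,r-1)$. From $(a,0)$ it moves to $(b,r)$ with probability $F(a;b,r)$. The state $(a,0)$ has label $a$, and all other states have label $*$.

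By regeneration, the label sequence started from $(b,r)$ has law $\mu_{b,r}$. By (9), the measure
$$
(b,r)\mapsto\sum_a\sum_{r'\ge r}\theta_aF(a;b,r')
$$
is invariant, has total mass at most one, and gives mass $\theta_b$ to $(b,0)$.

**Statement.** *For each $b\in S$ there is an integer $1\le q=q(b)<2m$ with the following property. Run two countdown chains from $(b,0)$ and $(b,q)$, independently until they first occupy the same state and together afterwards. Their meeting time $M$ satisfies*
$$
\mathbb EM\le\Lambda q\le4m^4. \tag{10}
$$

*Proof.* Choose $q\in\{1,\dots,2m-1\}$ to maximize $u:=\mathbb P(A_q=b\mid A_0=b)$. Let $W$ count the occurrences of $b$ at times $0,\dots,2m-1$. Then
$$
(2m\theta_b)^2\le\mathbb EW^2\le2m\theta_b+(2m)^2\theta_bu,
$$
so $u\ge\theta_b-1/(2m)\ge1/(2m)$.

Consider two independent countdown chains that both start at $(b,0)$. By (P.2) for the product chain, the mean time between simultaneous visits to $(b,0)$ is at most $\theta_b^{-2}\le m^2$. The first simultaneous visit at a time $t\ge q$ occurs no later than the $q$-th return. Its mean is therefore at most $qm^2$.

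Now condition on the second chain being at $(b,0)$ at time $q$. This event has probability $u$, so the conditional mean is at most $2qm^3$. From time $q$ onward, the conditioned pair has the law of an independent pair started at $(b,0)$ and $(b,q)$. This proves (10). ∎

*Proof of Lemma 3.* The coupled label sequences differ in at most $M$ coordinates. Prefixing $r$ stars to both gives $\|\mu_{b,r+q}-\mu_{b,r}\|\le\Lambda q$. The triangle inequality completes the proof. ∎

### B.5 Mean-Preserving Changes of a Delay

Fix $b$, and let $q$ and $M$ be as in (10).

**Statement.** *Let $1\le k\le\hat k$ be integers, and put $s=kq$, $\hat s=\hat kq$ and*
$$
\gamma=\gamma(k,\hat k):=\mathbb E\big[\min(M,\hat s);\,M>s\big].
$$
*Then the left side of (3) is at most*
$$
8s+(2\Lambda+13)\,k\gamma+64m^6. \tag{11}
$$

*Proof.* Fix a test function $\Phi$. By absorbing the prefix $*^r$ into $\Phi$, we may take $r=0$. Let $Y\sim\mu_{b,0}$ and $Y'\sim\mu_{b,q}$ be the coupled label sequences of Appendix B.4. Define
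$$
\Delta_i:=\Phi(*^{iq}Y')-\Phi(*^{iq}Y),\qquad D_k:=\frac1k\sum_{i=0}^{k-1}\mathbb E\Delta_i .
$$
Then $|\Delta_i|\le M$, and the sum telescopes to $kD_k=\int\Phi\,d(\mu_{b,s}-\mu_{b,0})$. The quantity to be bounded is $k(D_k-D_{\hat k})$.

We will use that each of $s\,\mathbb P(M>s)$, $\hat s\,\mathbb P(M>\hat s)$ and $\mathbb E[M;\,s<M\le\hat s]$ is at most $\gamma$.

**Step 1: early meetings.** Let $\Phi^\circ$ be $\Phi$ evaluated after the first $2s$ coordinates are overwritten by stars, so that $|\Phi-\Phi^\circ|\le2s$. Define $\Delta_i^\circ$ and $D_k^\circ$ from $\Phi^\circ$. The telescoped formula gives $|D_k-D_k^\circ|\le4s/k=4q$.

If $i<k$ and $M\le s$, the two sequences in $\Delta_i$ agree from coordinate $2s$ onward, so $\Delta^\circ_i=0$. In all cases $|\Delta_i-\Delta_i^\circ|\le4s$. Therefore
$$
\Big|D_k-\frac1k\sum_{i<k}\mathbb E[\Delta_i;\,M>s]\Big|\le4q+4s\,\mathbb P(M>s)\le 4q+4\gamma.
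$$
The same bound holds with $(\hat k,\hat s)$ in place of $(k,s)$.

**Step 2: intermediate meetings.** Removing the event $\{s<M\le\hat s\}$ from the first average costs at most $\gamma$. Let $\mathcal F$ be the history of both countdown chains up to time $\hat s$, and set $\bar\Delta_i=\mathbb E[\Delta_i\mid\mathcal F]$. Since $\{M>\hat s\}\in\mathcal F$,
$$
|D_k-D_{\hat k}|\le8q+9\gamma+\mathbb E\Big[\Big|\frac1k\sum_{i<k}\bar\Delta_i-\frac1{\hat k}\sum_{j<\hat k}\bar\Delta_j\Big|;\,M>\hat s\Big]. \tag{12}
$$

**Step 3: late meetings.** Condition on $\mathcal F$, and let $(c,u)$ and $(c',u')$ be the two states at time $\hat s$. Each coordinate of the coupling, viewed alone, continues as a countdown chain from its current state.

Overwriting $Y_0,\dots,Y_{\hat s-1}$ by stars changes $\Phi(*^{iq}Y)$ by at most $\hat s$. It produces a sequence with conditional law $\mu_{c,\,iq+\hat s+u}$. The same applies to $Y'$, so
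$$
\Big|\bar\Delta_i-\int\Phi\,d\big(\mu_{c',\,iq+\hat s+u'}-\mu_{c,\,iq+\hat s+u}\big)\Big|\le2\hat s .
$$

Let $d=q(c)q(c')<4m^2$. If $i,j<\hat k$ and $i\equiv j\pmod d$, then Lemma 3 applies at both $c$ and $c'$ and gives
$$
|\bar\Delta_i-\bar\Delta_j|\le(4+2\Lambda)\hat s .
$$
For arbitrary $i$ and $j$ we still have $|\bar\Delta_i-\bar\Delta_j|\le2\,\mathbb E[M\mid\mathcal F]$.

The residue modulo $d$ of a uniform element of $\{0,\dots,k-1\}$ is within total variation $d/k$ of uniform. Hence uniform indices $i<k$ and $j<\hat k$ can be coupled to be congruent, except with probability at most $2d/k\le8m^2/k$. By (10), the expectation in (12) is at most
$$
(4+2\Lambda)\,\hat s\,\mathbb P(M>\hat s)+\frac{16m^2}k\,\mathbb EM\ \le\ (4+2\Lambda)\gamma+\frac{64m^6}k .
$$
Multiplying (12) by $k$ gives (11). ∎

### B.6 Few Relevant Time Scales

*Proof of Lemma 4.* For $\hat k\ge k\ge k_0$, say that $\hat k$ *covers* $k$ if
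$$
\hat k\le(1+1/\Lambda)k\qquad\text{or}\qquad\gamma(k,\hat k)\le\frac1{2\Lambda+13}.
$$
In the first case, Lemma 3 bounds the left side of (3) by
$$
\Lambda\Big[\big(1-\tfrac k{\hat k}\big)s+\tfrac k{\hat k}(\hat s-s)\Big]=2\Lambda s\big(1-\tfrac k{\hat k}\big)\le2s .
$$
In the second case, (11) gives the bound $8s+k+k_0\le10s$. So covering implies (3).

Build $\mathcal K_b$ greedily, starting from the integer $k_{\max}$. At each stage, add the largest integer $k\ge k_0$ that is below the last added point and is not covered by it. Stop when there is no such integer. Every $k\in[k_0,k_{\max}]$ is then covered by the smallest point of $\mathcal K_b$ that is at least $k$.

List the points of $q\mathcal K_b$ as $s_1<\dots<s_L$. For $i<L$, both covering conditions fail:
$$
s_{i+1}>(1+1/\Lambda)s_i,\qquad\mathbb E[\min(M,s_{i+1});\,M>s_i]>\frac1{2\Lambda+13}.
$$
The first inequality gives, for every value of $M$,
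$$
\sum_{i<L}\min(M,s_{i+1})\mathbf 1\{M>s_i\}\ \le\ M+\sum_{i:\,s_i<M}s_i\ \le\ (\Lambda+2)M .
$$
Taking expectations and using (10), we obtain
$$
L-1\le(2\Lambda+13)(\Lambda+2)\cdot4m^4=O(m^{10}).\qquad∎
$$

### B.7 Finite Realization

*Proof of Lemma 5.* By (9), we can choose an integer $k_{\max}\ge k_0$ such that
$$
\Lambda\sum_{a,b}\sum_{r>k_{\max}}\theta_aF(a;b,r)\,r\le\omega. \tag{13}
$$
If $\omega=0$, the sum vanishes. Take the sets $\mathcal K_b$ from Lemma 4, and let $J=\Lambda^2\le k_0$.

**Step 1: new pause lengths.** Draw $(b,r)\sim F(a;\cdot)$. With $q=q(b)$, write $r=r_0+kq$ where $0\le r_0<q$. Keep $b$, and replace $r$ by $\hat r$ as follows.

- If $k<k_0$, set $\hat r=r$.
- If $k>k_{\max}$, set $\hat r=r_0$.
- Otherwise take $\hat k$ from Lemma 4. With probability $1-k/\hat k$, set $\hat r=r_0$. With probability $k/\hat k$, set $\hat r=r_0+qG$, where $G$ is a sum of $J$ independent geometric variables on $\{1,2,\dots\}$ with success probability $J/\hat k$.

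Let $\hat F(a;\cdot)$ be the law of $(b,\hat r)$. We have $\mathbb EG=\hat k$ and $\mathbb E|G-\hat k|\le\hat k/\sqrt J=\hat k/\Lambda$. In particular, $\mathbb E[\hat r\mid b,r]\le r$ in all three cases.

**Step 2: the cost of one replacement.** Define
$$
\mathrm{err}(a):=\Big\|\sum_{b,r}(\hat F-F)(a;b,r)\,\mu_{b,r}\Big\|,\qquad\mathrm{err}(*):=0.
$$
The first case costs nothing, and the second costs at most $\Lambda r$ by Lemma 3. In the third case, Lemma 4 accounts for a cost of $10kq$. Replacing $\hat k$ by $G$ adds at most $(k/\hat k)\,\Lambda q\,\mathbb E|G-\hat k|\le kq$ by Lemma 3. By (9) and (13),
$$
\sum_a\theta_a\,\mathrm{err}(a)\le11\omega+\omega=12\omega. \tag{14}
$$

**Step 3: the finite chain.** The chain $V$ contains the countdown states $(b,r)$ with $r<2mk_0$. It also contains one timer for each triple $(b,\hat k,r_0)$ with $\hat k\in\mathcal K_b$ and $r_0<q(b)$.

A timer has $J$ stages and runs in rounds of $q(b)$ steps. At the end of each round, the current stage is completed with probability $J/\hat k$. After the last stage, the chain moves to $(b,r_0)$. A timer thus uses $Jq(b)$ states, all labeled $*$, and it is occupied for $q(b)G$ steps.

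From $(a,0)$, the chain enters a countdown state or a timer as prescribed in Step 1. Its excursions then have law $\hat F$. We also add one isolated absorbing state labeled $*$. The total number of states is
$$
O(m^8)+m\cdot O(m^{10})\cdot2m\cdot4m^6\cdot2m=O(m^{19}).
$$

The kernels $F$ and $\hat F$ induce the same chain on $S$, for which $\theta$ is invariant by (9). The expected occupation measure of one $\hat F$-excursion started from $\theta$ is therefore invariant for $V$. It gives mass $\theta_a$ to $(a,0)$. Its total mass is at most one, because mean pause lengths have not increased.

Put the remaining mass on the absorbing state. This makes $V$ stationary, and its label process $\hat A$ satisfies $\mathbb P(\hat A_0=a)=\theta_a$ for all $a\in S$.

**Step 4: replacing one excursion at a time.** Let $\Phi$ be a test function of the coordinates $0,\dots,T-1$. Starting from $a\in S$, let the $j$-th hybrid process use $\hat F$ for its first $j$ excursions and $F$ for all later ones. Hybrid $0$ has law $\mu_{a,0}$. On the coordinates read by $\Phi$, hybrid $T$ has the law of $\hat A$ given $\hat A_0=a$.

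Hybrids $j$ and $j+1$ share their first $j$ excursions. Suppose these end at time $t$ with symbol $b$. Conditionally on them, the two expectations of $\Phi$ differ by at most $\mathrm{err}(b)$, and they are equal if $t\ge T$. Summing over $j$,
$$
\big|\mathbb E[\Phi(A)\mid A_0=a]-\mathbb E[\Phi(\hat A)\mid\hat A_0=a]\big|\le\sum_{t<T}\mathbb E[\mathrm{err}(\hat A_t)\mid\hat A_0=a].
$$
Multiply by $\theta_a$ and sum over $a$. By the stationarity of $\hat A$ and (14), the result is at most $12\omega T$.

Both processes start with $*$ with probability $\omega$, and $\Phi$ has oscillation at most $T$. Hence $|\mathbb E\Phi(A)-\mathbb E\Phi(\hat A)|\le13\omega T$. Property (P.3) completes the proof. ∎

### B.8 From One Step to All Horizons

*Proof of Theorem 1.* If $\delta\ge1/232$, a single state suffices. Otherwise, take $A$ and $\tilde x$ from Lemma 2, and $V$ and $\hat A$ from Lemma 5. By (P.3) and (P.4), they can be coupled stationarily in the block index so that $\mathbb P(A_0\ne\hat A_0)\le13\omega$ and $(x,\tilde x)$ is independent of $V$ given $A$.

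Generate $\hat x$ from $\hat A$ with the decoders of Lemma 2. Whenever the labels read by the decoder of frame $t$ agree in $A$ and $\hat A$, set $\hat x_t=\tilde x_t$. Otherwise draw $\hat x_t$ afresh. Given $(A,V)$, the frames of $\hat x$ are independent, with laws determined by $\hat A$. Moreover,
$$
\mathbb P(\hat x_0\ne x_0)\le2\omega+26\omega,\qquad\mathbb P(\hat x_1\ne x_1)\le\omega+2\delta+13\omega .
$$

For $i\in\{0,1\}$, define $\zeta_{2t+i}:=(\hat A_{t-1},V_t,i)$. This is a homogeneous Markov chain with $O(m^{20})$ states, and $\zeta_t$ determines the decoder of $\hat x_t$.

Finally, shift all processes together by an independent uniform element of $\{0,1\}$. This preserves the law of $x$ and makes $(x,\zeta,\hat x)$ stationary. The mismatch probability becomes the average of the two mismatch probabilities above, which is at most
$$
21\omega+\delta\le232\delta .
$$
Since $m\le2N^2/\delta$, this proves (2).

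For the converse, $\hat x_0$ and $\hat x_1$ are independent given $\zeta_0$. Their joint law is thus a mixture of $n$ products, and it is within $2\varepsilon$ of $p$ by (1). ∎

### B.9 Information and Finite Codebooks

The following is a one-shot form of soft covering. We include the proof for completeness.

**Statement.** *Let $u$ and $v$ be independent given $z$, with $I(u;z)\le R$ and $I(v;z)\le R$. For $\eta\in(0,1)$, the law of $(u,v)$ is within total variation $\eta$ of a mixture of $N$ products, where*
$$
\log N\le8R/\eta+2\log(1/\eta)+4. \tag{15}
$$

*Proof.* The case $R=0$ is trivial. Let $\alpha(z,u)$ and $\beta(z,v)$ be the densities of the laws of $(z,u)$ and $(z,v)$ with respect to the products of their marginals. Put $B=\exp(1+4R/\eta)$.

Under the joint law, $\log\alpha-1+1/\alpha$ is nonnegative and has mean at most $R$. By Markov's inequality, $\mathbb P(\alpha>B)\le\eta/4$. The same holds for $\beta$.

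Let $\bar\alpha=\alpha\mathbf 1\{\alpha\le B\}$ and $\bar\beta=\beta\mathbf 1\{\beta\le B\}$. Take densities and norms with respect to the product of the laws of $u$ and $v$. Then $\mathbb E_z[\bar\alpha\bar\beta]$ is within $\eta/2$ in $L^1$ of the true density $\mathbb E_z[\alpha\beta]$.

For almost every $z$, we have $\|\bar\alpha\bar\beta\|_2^2\le B^2$. The average of $\bar\alpha\bar\beta$ over $N=\lceil4B^2/\eta^2\rceil$ independent samples of $z$ is therefore at expected $L^1$ distance at most $B/\sqrt N\le\eta/2$ from its mean.

Some sample thus gives a sum of $N$ products within $L^1$ distance $\eta$ of the true density. Normalizing it adds at most $\eta$ in $L^1$, so the total variation is at most $\eta$. This value of $N$ satisfies (15). ∎

*Proof of Theorem 6.* As observed by Federici et al. (2024), the chain rule and data processing give
$$
I(x_0;x_1\mid z_0)=I(x_0;x_1)-I(z_0;x_1)\le AIG .
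$$
By (P.1), $p$ is within $\sqrt{AIG/2}$ of
$$
\rho:=\mathbb E_{z_0}\big[p(dx_0|z_0)\otimes p(dx_1|z_0)\big].
$$
If $z_0$ takes $N$ values, then $\rho$ is already a mixture of $N$ products. In general $I(z_0;x_1)\le R$, so (15) applies to $\rho$ with $\eta=\varepsilon/232$.

In either case, apply Theorem 1 with $\delta=\sqrt{AIG/2}+\varepsilon/232$ and note that $232/\sqrt2<165$. If $\delta\ge1$, the claim is trivial. ∎

*Proof of Theorem 7.* The frames $x_0$ and $x_k$ are independent given $x_1$, and $I(x_1;x_k)\le I$ by data processing. Apply (15) with $z=x_1$ and $\eta=\varepsilon/232$. Then apply Theorem 1 to the chain $(x_{kt})_t$. ∎

### B.10 Failure of One-Step Transitions

*Proof of Proposition 8.* Choose an odd $L\ge(16N\log(1/\eta)+1)/\eta$ and a number $0<\xi\le\eta/(4L)$. On $\{0,\dots,L\}$, let $\pi(i)=\xi$ at the interior points and split the remaining mass equally between $0$ and $L$.

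Define a nearest-neighbor chain by $\pi(i)P(i,j)=\xi/4$ for $|i-j|=1$, with the remaining probability on the diagonal. It is reversible, and its holding probabilities are at least $1/2$. Thus $P$ is positive semidefinite on $L^2(\pi)$. Its Dirichlet form is
$$
\mathcal E(f):=\langle f,f-Pf\rangle=\frac\xi4\sum_i\big(f(i+1)-f(i)\big)^2 .
$$

Let $y=\operatorname{sign}(x-L/2)$ and $K=\lceil16N\log(1/\eta)/\xi\rceil$. As $\xi\to0$ with $L$ fixed, both $H(x_0)$ and $I(y_0;y_1)$ tend to $\log2$. Since $I(x_0;x_1)\le H(x_0)$, we can fix $\xi$ so small that the representation $y_t$ has $AIG\le\eta$.

**The true process.** The function $f_0(i)=2i/L-1$ has $\mathcal E(f_0)=\xi/L$. By the spectral theorem,
$$
\mathbb E\big(f_0(x_K)-f_0(x_0)\big)^2\le2K\xi/L.
$$
If $y_K\neq y_0$, then either one of the two frames is interior or this squared increment equals $4$. Therefore
$$
\mathbb P(y_K\ne y_0)\le2L\xi+\frac{K\xi}{2L}\le\eta .
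$$

**The latent process.** Fix an encoder with at most $N$ values, and let $Q$ be the kernel $p(z_{t+1}|z_t)$. It is reversible. Let $g(z)$ have mean zero and variance one, and put $f(x)=\mathbb E[g(z)\mid x]$. By (A.2), $\langle g,Qg\rangle=\langle f,Pf\rangle\ge0$, and
$$
\kappa:=1-\langle g,Qg\rangle=\mathbb E\big(g(z)-f(x)\big)^2+\mathcal E(f).
$$

We claim that $\kappa\ge\xi/(16N)$. We may assume $\kappa<1/16$. Let $\tilde f(i)$ be a value of $g$ nearest to $f(i)$, so that $\mathbb E(\tilde f-f)^2\le\kappa$. The standard deviation of $\tilde f$ is at least $\sqrt{1-\kappa}-\sqrt\kappa>1/2$. Its values therefore span an interval of length at least one.

There are fewer than $N$ gaps between consecutive values of $\tilde f$, and each gap is crossed by some edge $(i,i+1)$. By Cauchy–Schwarz,
$$
\sum_i\big(\tilde f(i+1)-\tilde f(i)\big)^2\ge1/N.
$$
On the other hand, $\sum_i(f(i+1)-f(i))^2\le4\kappa/\xi$. Since $\pi\ge\xi$ everywhere, we also have $\sum_i(\tilde f(i)-f(i))^2\le\kappa/\xi$. By the triangle inequality, the displayed sum is at most $16\kappa/\xi$. This proves the claim.

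Hence the spectrum of $Q$ on centered functions lies in $[0,1-\xi/(16N)]$. The function $\bar y=\mathbb E[y\mid z]$ is centered and has norm at most one, so
$$
\mathbb E[y_0\hat y_K]=\langle\bar y,Q^K\bar y\rangle\le e^{-K\xi/(16N)}\le\eta .
$$
This gives $\mathbb P(\hat y_K\ne y_0)\ge(1-\eta)/2$. ∎

### B.11 Lower Bounds on the Number of States

*Proof of Proposition 9.* Let $L=\lfloor\exp((I-\log2)/(4\varepsilon))\rfloor$. Take $x_0=0$ with probability $1-4\varepsilon$, take $x_0$ uniform on $\{1,\dots,L\}$ otherwise, and set $x_t=x_0$ for all $t$. The chain is the same at every lag. Its autoinformation is $H(x_0)\le\log2+4\varepsilon\log L\le I$.

By the converse in Theorem 1, an $n$-state simulator gives a mixture $\rho=\sum_{j\le n}w_j\,\alpha_j\otimes\beta_j$ within $2\varepsilon$ of $p$. Using $\min(a,b)\le\sqrt{ab}$ and Cauchy–Schwarz,
$$
2\varepsilon\le\sum_{i=1}^L\min\Big(\frac{4\varepsilon}L,\rho(i,i)\Big)\le\sqrt{\frac{4\varepsilon}L}\sum_j\sqrt{w_j}\sum_i\sqrt{\alpha_j(i)\beta_j(i)}\le\sqrt{\frac{4\varepsilon n}L}.
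$$
Thus $n\ge\varepsilon L$. For $I\ge2$ and $\varepsilon\le1/20$, this gives
$$
\log n\ge\frac{I-\log2}{4\varepsilon}-\log\frac2\varepsilon\ge(0.163-0.093)\frac I\varepsilon\ge\frac I{15\varepsilon}.\qquad∎
$$

*Proof of Proposition 10.* Let $\chi$ be the Legendre symbol modulo $\ell$, and set $P(u,v)=(1+\chi(v-u))/\ell$. The uniform law $\pi$ is stationary. The density of $p$ with respect to $\pi\otimes\pi$ is at most $2$, so $I(x_0;x_1)\le\log2$. Also $\int\chi(v-u)\,dp=1-1/\ell$.

An $n$-state simulator with $\bar d\le1/20$ gives a mixture of $n$ products within $\delta=1/10$ of $p$. The measure $\rho'$ from (5) is then within $4\delta$ of $p$ in $L^1$. Therefore
$$
\int\chi(v-u)\,d\rho'\ge1-\frac1\ell-\frac25\ge\frac14 .
$$

Since the marginals of $\rho'$ are at most $\pi$, we have $\|\alpha_i\|_\infty\|\beta_i\|_1\le1$ and $\|\alpha_i\|_1\|\beta_i\|_\infty\le1$. Hence $\|\alpha_i\|_2\|\beta_i\|_2\le1$. Nontrivial quadratic Gauss sums have modulus $\sqrt\ell$, so the kernel $\chi(v-u)$ has operator norm $\ell^{-1/2}$ on $L^2(\pi)$. The integral above is thus at most $n/\sqrt\ell$, which gives $n\ge\sqrt\ell/4$. ∎
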